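\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\F{{\bf F}}
\def\Z{{\bf Z}}
\def\e{{\bf e}}
\def\Pr{{\bf Pr}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\St}{St}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{Rank of $\{\pm1\}$-matrices and asymptotics of the number of matrices of a given rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand\refname{\centering \sc References}
\maketitle

\begin{abstract}
Let $M_n$ be an $n\times n$ matrix with independent uniform $\pm1$ entries. We prove that, uniformly in $3\le r\le n-2$,
$$\Pr(\rank M_n=r)=\left(2+O\big(e^{-n^{1/6}}\big)\right)S(n,r)\,2^{-(n-r)(n-1)},$$
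where $S(n,r)$ is the Stirling number of the second kind. In this range almost all matrices of rank $r$ have only $r$ distinct rows or only $r$ distinct columns up to sign. The case $r=n-1$ is the known asymptotics of the singularity probability, which we quote, and the cases $r=1,2$ are elementary. Thus the probability of every value of the rank is determined up to a factor $1+o(1)$. A formula for $m\times n$ matrices, $m\ge n$, is obtained for the same range $3\le r\le n-2$.
\end{abstract}

\section{Introduction.}

\begin{df}
A $\{\pm1\}$-matrix of real rank $r$ is called repetitive if it has exactly $r$ distinct rows up to sign, or exactly $r$ distinct columns up to sign.
\end{df}

\noindent Let $M_{m,n}$ be a random $m\times n$ matrix with independent uniform $\pm1$ entries, and put $M_n=M_{n,n}$ and $\mathbb P_n=\Pr(\det M_n=0)$. Let $S(n,r)$ be the number of partitions of an $n$-set into $r$ nonempty blocks.

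Fix such a partition of the columns of $M_n$. With probability $2^{-(n-r)(n-1)}$ the columns within each block agree up to sign, and then the rank is at most $r$. The question is whether other causes of a low rank matter.

J.~Koml\'os \cite{Ko} showed that $\mathbb P_n\to0$. In 1995, J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} proved that
\begin{equation}\label{kks}
\mathbb P_n=O(e^{-cn})\quad\mbox{for some } c>0 .
\end{equation}
The constant was improved in \cite{TV} and \cite{BVW}, and K.~Tikhomirov \cite{Ti} found the exact rate $\mathbb P_n=(1/2+o(1))^n$. The asymptotic formula
\begin{equation}\label{sing}
\mathbb P_n=(2+o(1))\,n^22^{-n}
\end{equation}
appears as a main theorem of A.~A.~Irmatov's paper \cite{Ir}, next to an asymptotic formula for the number of threshold functions. In 2026, X.~Hu, Z.~Song and X.~Wu \cite[Corollary 1.2]{HSW} proved (\ref{sing}) by developing Tikhomirov's method. Formula (\ref{sing}) says that almost all matrices of rank $n-1$ are repetitive.

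For smaller ranks, attention has centred on the conjecture (see \cite{Vu}, \cite{HKSS})
\begin{equation}\label{vu}
\Pr(\rank M_n\le n-k)=\left(\tfrac12+o(1)\right)^{kn}.
\end{equation}
V.~Jain, A.~Sah and M.~Sawhney \cite{JSS} proved it for fixed $k$, and also raised the question of the dominant event. Z.~Song and H.~Wang \cite{SW} reached $k=o(\sqrt{\log n})$. The weaker bound $e^{-ckn}$ is due to M.~Rudelson \cite{Ru} for $k\le c\sqrt n$, and to Z.~Hunter, M.~Kwan, L.~Sauermann and M.~Sawhney \cite{HKSS} for all $k$.

These results concern the logarithm of the probability. Here we extend (\ref{sing}) itself to the lower ranks.

\bigskip
\noindent{\bf Theorem \ref{main}} {\it Uniformly in $3\le r\le n-2$,
$$\Pr(\rank M_n=r)=\left(2+O\big(e^{-n^{1/6}}\big)\right)S(n,r)\,2^{-(n-r)(n-1)},$$
and all but a fraction $O(e^{-n^{1/6}})$ of the matrices of rank $r$ are repetitive.}

\bigskip
\noindent{\bf Theorem \ref{rect}} {\it Uniformly in $m\ge n$ and $3\le r\le n-2$,
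$$\Pr(\rank M_{m,n}=r)=\left(1+O\big(e^{-n^{1/6}}\big)\right)
\left(\frac{S(n,r)}{2^{(n-r)(m-1)}}+\frac{S(m,r)}{2^{(m-r)(n-1)}}\right).$$}

The proofs of these theorems do not use (\ref{sing}). We quote it only to add the endpoint $r=n-1$ in Corollary \ref{cor}, which also contains (\ref{vu}) for all $1\le k\le n-1$.

Ranks $r=o(n)$ require particular care. Our estimates save a factor between $2^{-cr}$ and $2^{-cr^2}$ on non-repetitive matrices, so a loss of $(1+\varepsilon)^n$ cannot be afforded. The exact constant per row and column comes from the inequality of A.~Kupavskii and S.~Weltge \cite{KW}: if $A$ and $B$ both span $\R^r$, and $x\cdot y\in\{0,1\}$ for all $x\in A$, $y\in B$, then
\begin{equation}\label{kw}
|A||B|\le (r+1)2^r .
\end{equation}
In Section 3 we compare the matrix of scalar products with a Hadamard matrix. This gives a form of (\ref{kw}) that tolerates errors, and then a counting form. The savings come from a $p$-adic estimate for kernels (Section 2) and from scalar products modulo a prime (Section 4). For $r<n^{1/5}$ we use instead the stability theorem of A.~Kupavskii and D.~Tsarev \cite{KT}: under the hypotheses of (\ref{kw}),
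\begin{equation}\label{kt}
|A|,|B|\ge r+2\quad\Longrightarrow\quad |A||B|\le r2^r+2r .
\end{equation}

\section{Function $\varphi_A$ and integer vectors in the kernel.}

Until Section 6 we work with $\{0,1\}$-matrices. Ranks, row spaces and column spaces of matrices are taken over $\R$. We write $\log$ for $\log_2$, $H$ for the binary entropy, $I^b=\{0,1\}^b$, and $\chi(t)=\exp(2\pi it)$. The unit vectors are $\e_j$. The weight of a vector is the number of its nonzero coordinates.

Over any field, an affine subspace of dimension $u$ contains at most $2^u$ points of $I^b$, since it projects injectively to some $u$ coordinates (see \cite{Od}). For nonempty $A\subset I^b$ put
$$\varphi_A(\xi)=\frac1{|A|}\sum_{x\in A}\chi(x\cdot\xi),\qquad \xi\in\R^b/\Z^b .$$
The first lemma is a Hausdorff--Young inequality on the cube; see \cite{CKS} for related inequalities on the torus.

\begin{lm}\label{hy}
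For every integer $Q\ge2$ there is $C$ such that, for $0<\eta\le1$, even $q\ge C\log(2/\eta)$, nonempty $A\subset I^b$ and $\xi_0\in\R^b$,
$$Q^{-b}\sum_{\xi\in(\Z/Q\Z)^b}|\varphi_A(\xi_0+\xi/Q)|^q\le(1+\eta)^b|A|^{-\log Q}.$$
\end{lm}

\proof Put $\lambda=\log Q$ and $c=\sin^2(\pi/Q)$. For $0\le\beta\le1/2$,
$$g(\beta):=\frac1Q\sum_{t=0}^{Q-1}|1-\beta+\beta\chi(t/Q)|^q\le\frac1Q+\Big(1-\frac1Q\Big)e^{-cq\beta}.$$
We claim that $g(\beta)\le(1+\eta)Q^{-H(\beta)}$ if $C$ is large. Define $\beta_1\in(0,1/2)$ by $Q^{-H(\beta_1)}=3/4$.
\begin{itemize}
\item If $\beta\ge\beta_1$, then $g(\beta)\le(1+\eta)/Q$.
\item If $\beta<\beta_1$ and $cq\beta\ge1$, then $g(\beta)<3/4$.
\item If $cq\beta<1$, then $g(\beta)\le1-cq\beta/4$, while $Q^{-H(\beta)}\ge1-\lambda\beta\ln(e/\beta)$. This suffices unless $\beta<e^{1-cq/(4\lambda)}$, and in that case $Q^{H(\beta)}\le1+\eta$.
\end{itemize}
This proves the claim.

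Let $s=q/(q-\lambda)$, so that $1<s\le q$. Jensen's inequality gives $Q^{-H(\beta)}\le((1-\beta)^s+\beta^s)^{q/s}$. Since $q$ is even, expansion shows that the mean of $|z_0+z_1\chi(t/Q)|^q$ does not decrease when $z_0,z_1$ are replaced by their moduli. Hence the operator $(z_0,z_1)\mapsto z_0+z_1\chi(t/Q)$ has norm at most $(1+\eta)^{1/q}$ from $\ell^s$ to $L^q$ of the uniform measure. As $s\le q$, Minkowski's inequality bounds the norm of its $b$-th tensor power by $(1+\eta)^{b/q}$ (see \cite{Be}). Apply this to $\chi(x\cdot\xi_0)1_A(x)/|A|$, whose $\ell^s$-norm is $|A|^{-\lambda/q}$.
\QED

The next theorem is a $p$-adic, multidimensional counterpart of the threshold argument of \cite{Ti}. Digits of a null vector modulo prime powers are also used, for regular graphs, in \cite{Le}.

\begin{thm}\label{padic}
Let $p$ be a prime, $0<\delta,\gamma<1$ and $K>0$. There is $c>0$ such that the following holds for all large $b$, all $n\ge b$ and $1\le d\le cb$. The fraction of $n\times b$ $\{0,1\}$-matrices $M$ having both properties below is at most $2^{-Kdn}$.
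\begin{enumerate}
\item The row space of $M$ contains more than $2^{\delta b}$ points of $I^b$.
\item There are $v_1,\ldots,v_d\in\Z^b\cap\ker M$ such that every nontrivial $\F_p$-linear combination of their residues has weight greater than $\gamma b$.
\end{enumerate}
\end{thm}

\proof Choose $m$ with $32p^{1-m\delta}\le2^{-K}$, and take $q$ from Lemma \ref{hy} for $Q=p^m$, $\eta=1$. Put $\beta=1/(4bp^{md})$. If $c$ is small and $b$ is large, then
\begin{equation}\label{smallc}
p^{md}\cos^{\gamma b}(\pi/p^m)\le1,\qquad (2b+1)p^{md}\beta^{-q}\le2^b .
\end{equation}

Let $M$ have both properties. For $j\in\Z_{\ge0}^d$ write $|j|=\sum j_l$. Split $I^b$ into {\it $j$-classes} according to the residues $x\cdot v_l\bmod p^{j_l}$, $1\le l\le d$. Put
$$R_j(x)=p^{|j|}2^{-b}\,|\mbox{$j$-class of }x|,\qquad R_j=\max_xR_j(x).$$
Raising one $j_l$ by $1$ splits each class into at most $p$ parts, so $R_j$ is nondecreasing in $j$. For $j=(m,\ldots,m)$, Fourier inversion, property 2 and (\ref{smallc}) give $R_j\le2$.

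Among the $j$ with all $j_l\ge m$ and $R_j\le2+|j|/b$, take one with maximal $|j|$. It exists because $R_j\ge2^{|j|-b}$, and for the same reason
\begin{equation}\label{Rj}
md\le|j|\le2b,\qquad R_j\le4 .
\end{equation}
Put $j^-_l=j_l+1-m$, $\xi_l=v_l/p^{j_l+1}$, and $\xi(a)=\sum_la_l\xi_l$.

Fix $i\le d$ and take $x$ in a largest $(j+\e_i)$-class. By property 1, the class of $0$ has more than $2^{\delta b}$ points. Hence so does the $j^-$-class $A_i$ of $x$. By maximality, $R_{j+\e_i}(x)-R_j(x)>1/b$. For $j'\in\{j,j+\e_i\}$, orthogonality of characters gives
$$R_{j'}(x)=R_{j^-}(x)\sum_a\chi(-x\cdot\xi(a))\,\varphi_{A_i}(\xi(a)),$$
where $a_l$ runs over the multiples of $p^{j_l+1-j'_l}$ in $[0,p^m)$. Subtract these two identities and use $R_{j^-}\le4$. We obtain an integer vector $a^{(i)}\in[0,p^m)^d$, whose only coordinate not divisible by $p$ is the $i$-th, such that
\begin{equation}\label{big}
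|\varphi_{A_i}(\xi(a^{(i)}))|\ge\beta .
\end{equation}

For a fixed $j$ we now count the systems $(v_l\bmod p^{j_l+1})_{l\le d}$ that can arise. Fix the residues $v_l\bmod p^{j_l^-}$, which determine the $j^-$-classes. There are at most $(2^bp^{md})^d$ choices of all $A_i$ and $a^{(i)}$. Choose the remaining $m$ digits of all coordinates at random. Then the $\xi_l$ are independent and uniform on cosets of $p^{-m}\Z^b/\Z^b$. The same is true of $\xi(a^{(1)}),\ldots,\xi(a^{(d)})$, because the matrix $(a^{(i)}_l)$ is invertible modulo $p$. By Lemma \ref{hy} and Markov's inequality, all the conditions (\ref{big}) hold with probability at most $(\beta^{-q}2^bp^{-m\delta b})^d$. Thus the number of systems is at most
$$p^{b(|j|+d)}\left(4^bp^{md}\beta^{-q}p^{-m\delta b}\right)^d .$$

Every row of $M$ lies in the $j$-class of $0$. By (\ref{Rj}), for a given system this has probability at most $(4p^{-|j|})^n\le(4p^{-|j|})^b(4p^{-m})^{d(n-b)}$. Summing over at most $(2b+1)^d$ values of $j$ and using (\ref{smallc}), we get the bound
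$$(32p^{1-m\delta})^{db}(4p^{-m})^{d(n-b)}\le2^{-Kdn}.$$
\QED

In the next proof we pass to a subspace of the kernel that is free of structured vectors, as in \cite{Ru}.

\begin{lm}\label{two}
For every $0<\delta<1$ there is $0<c<1$ with the following property. For large $n$ and $1\le t\le cn$, there are at most $2^{n^2-4tn/3}$ square $\{0,1\}$-matrices of order $n$ and rank $n-t$ whose row space and column space each contain more than $2^{\delta n}$ points of $I^n$.
\end{lm}

\proof Fix $\gamma<1/2$ with $H(\gamma)=1/40$. Call a vector of $\F_2^n$ light if its weight is at most $\gamma n$. There are at most $2^{n/40}$ light vectors. Put $d=\lceil t/4\rceil$ and $u=t-d+1>3t/4$.

The integer kernel of the matrix reduces modulo $2$ to a space of dimension $t$. If its light vectors span less than $u$ dimensions, a complement of their span yields property 2 of Theorem \ref{padic}. With $K=8$, the fraction of matrices for which this happens on either side is at most $2\cdot2^{-2tn}$.

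Otherwise both kernels modulo $2$ contain $u$ independent light vectors. For given vectors this imposes $2un-u^2$ independent linear conditions over $\F_2$. So the fraction of such matrices is at most $2^{un/20-2un+u^2}\le2^{-1.4tn}$, provided $c\le1/20$.
\QED

\section{An upper bound for the number of systems with binary scalar products.}

From now on $p=101$. We write $\Z_{(p)}$ for the ring of rationals with denominator prime to $p$, and similarly $\Z_{(2)}$. For an $n\times r$ $\{0,1\}$-matrix $X$ of rank $r$ put
$$F(X)=\{y\in\Z_{(p)}^r\mid Xy\in I^n\}\supset\{0,\e_1,\ldots,\e_r\}.$$
Reduction $y\mapsto\bar y$ modulo $p$ is injective on $F(X)$, since $X\bar y$ determines $Xy$.

In this section $n\ge2$, $1\le r\le n$, $T=(r+1)2^r$, and $P$ is a nonsingular $r\times r$ $\{0,1\}$-matrix. A {\it pair} $(A,B)$ consists of sets $A\subset I^r$ and $B\subset F(P)$. Elements $x\in A$ and $y\in B$ are {\it adjacent} if $x\cdot y\in\{0,1\}$.

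\begin{df}
A pair is $\varepsilon$-reducible if at least $\varepsilon|A|$ elements of $A$ have at least $\varepsilon|B|$ non-neighbours in $B$ each, or if the same holds with $A$ and $B$ interchanged.
\end{df}

The following lemma is close in spirit to the anti-concentration theorem of \cite{RY}.

\begin{lm}\label{coarse}
For every $0<\sigma<1$ there is $C$ such that each pair with $|A||B|>2^{r+C\log^2n}$ is $(1-\sigma)$-reducible.
\end{lm}

\proof Let $Q_0\ge3/\sigma^2$ be a power of $p$, and let $x\in A$, $y\in B$ be independent and uniform. If the pair is not $(1-\sigma)$-reducible, then $x$ and $y$ are adjacent with probability greater than $3/Q_0$. So $x\cdot y$ takes some residue modulo $Q_0$ with probability greater than $3/(2Q_0)$. By Fourier inversion there are a divisor $Q>1$ of $Q_0$ and $t$ prime to $p$ with
$$|\E\,\chi(t\,x\cdot y/Q)|\ge1/(2Q_0),$$
where $x\cdot y$ is reduced modulo $Q$.

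Take $q=O_\sigma(\log n)$ from Lemma \ref{hy} with $\eta=1/(2r)$. Let $x^*$ and $y^*$ be the alternating sums, modulo $Q$, of $q$ independent copies of $x$ and of $y$. Two applications of Jensen's inequality give
$$\E\,\chi(t\,x^*\!\cdot y^*/Q)\ge(2Q_0)^{-q^2}.$$
By Plancherel's identity, the square of the left side is at most $Q^r\kappa(x^*)\kappa(y^*)$, where $\kappa$ is the probability that two independent copies coincide. Lemma \ref{hy} gives $\kappa(x^*)\le2|A|^{-\log Q}$. Applied to $PB\subset I^r$, it gives $\kappa(y^*)\le\kappa(Py^*)\le2|B|^{-\log Q}$. Hence $|A||B|\le2^r\cdot4(2Q_0)^{2q^2}$.
\QED

\begin{df}
A pair is integral if $B\subset\Lambda$ and $A\subset\Lambda^*$, where $\Lambda$ is a $\Z_{(2)}$-module generated by a subset of $F(P)$ containing $\e_1,\ldots,\e_r$, and $\Lambda^*=\{x\in{\bf Q}^r\mid x\cdot\Lambda\subset\Z_{(2)}\}$.
\end{df}

The next lemma is the error-tolerant form of (\ref{kw}). It uses the spectral approach to rigidity of Hadamard matrices \cite{Lo}, a greedy deletion as in \cite{GL}, and the rank bound for perturbed identity matrices \cite{Al}.

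\begin{lm}\label{fine}
Let $0<\theta\le1$. Every integral pair with $|A||B|\ge(1+\theta)T$ is $\varepsilon$-reducible for $\varepsilon=\theta/(30(r+1))$.
\end{lm}

\proof The module $\Lambda$ is free of rank $r$, so $\Lambda^*/2\Lambda^*$ and $\Lambda/2\Lambda$ are dual $r$-dimensional spaces over $\F_2$. The elements of $A$ are distinct modulo $2\Lambda^*$, because $\e_j\in\Lambda$. The elements of $B$ are distinct modulo $2\Lambda$, because the rows of $P$ lie in $\Lambda^*$. Therefore
$$G=\big((-1)^{x\cdot y\bmod2}\big)_{x\in A,\,y\in B}$$
is a submatrix of the Sylvester--Hadamard matrix of order $2^r$. All submatrices of $G$ thus have operator norm at most $2^{r/2}$. The real matrix $G'=(1-2x\cdot y)$ has rank at most $u=r+1$, and it agrees with $G$ whenever $x$ and $y$ are adjacent.

Suppose that the pair is not $\varepsilon$-reducible. Delete the elements that are non-adjacent to at least an $\varepsilon$-fraction of the other side. Then, while some remaining $x,y$ satisfy $|G'_{xy}|\ge2\sqrt u$, select them and delete all non-neighbours of $x$ and of $y$.

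There are fewer than $2u$ such rounds. Indeed, elements selected in different rounds are adjacent. So $2u$ rounds would give, after scaling the rows, a square matrix $Z$ of order $2u$ and rank at most $u$, with unit diagonal and other entries of modulus at most $1/(2\sqrt u)$. This contradicts
$$4u^2=({\rm tr}\,Z)^2\le\rank Z\cdot\sum Z_{ab}^2\le u(2u+u).$$

The remaining sets $A',B'$ therefore satisfy $|A'||B'|\ge(1-4u\varepsilon)|A||B|$. On $A'\times B'$ the matrices $G$ and $G'$ differ in at most $\varepsilon|A||B|$ entries, and by at most $3\sqrt u$ in each. By the Eckart--Young theorem, the sum of the squared differences is at least the sum of all squared singular values of this submatrix of $G$ except the $u$ largest. Thus
$$9u\varepsilon|A||B|\ge|A'||B'|-u2^r .$$
Hence $T\ge(1-13\theta/30)|A||B|>|A||B|/(1+\theta)$, a contradiction.
\QED

Let $N_k(A,B)$ be the number of systems $(x_1,\ldots,x_k;y_1,\ldots,y_k)\in A^k\times B^k$ in which every $x_i$ is adjacent to every $y_j$. We estimate it by the container method of D.~Kleitman and K.~Winston \cite{KlW}.

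\begin{thm}\label{count}
For every $0<\eta\le1$ there is $C$ such that, for $0\le k\le n$ and $B\subset F(P)$ with $1\le|B|\le2^D$,
$$N_k(I^r,B)\le T^k\,2^{\eta D^2+Cr\log^4n}.$$
\end{thm}

\proof We may assume $D\le r$. Let $f(w)$ be the maximum of $N_k(A,B)/T^k$ over $k\le n$ and all pairs with $|A||B|\le wT$. Let $f^*(w)$ be the same maximum over integral pairs. It is enough to bound $f(2^D)$.

Let $(A,B)$ be $\varepsilon$-reducible, say on the side of $A$. Let $A'$ consist of the elements with fewer than $\varepsilon|B|$ non-neighbours. In any system, either all $x_i$ lie in $A'$, or we can specify an index $i$ with $x_i\notin A'$, together with $x_i$ and $y_k$. If $B_x$ is the set of neighbours of $x$ in $B$, then
\begin{equation}\label{rec}
N_k(A,B)\le N_k(A',B)+k|A||B|\max_{x\in A\setminus A'}N_{k-1}(A,B_x).
\end{equation}
For each pair on the right, the product of the sizes is at most $(1-\varepsilon)|A||B|$.

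Put $\sigma=2^{-1/\eta}$. By Lemma \ref{coarse} and (\ref{rec}), there is $w_0=2^{O_\eta(\log^2n)}$, $w_0\ge2$, such that $f(w)\le(1+nw)f(\sigma w)$ for $w>w_0$. At most $\eta D+1$ applications give
\begin{equation}\label{s1}
f(2^D)\le2^{\eta D^2+O(r\log n)}f(w_0).
\end{equation}

Next, given a system, let $\Lambda$ be the $\Z_{(2)}$-module generated by all $\e_j$ and all $y_j$. By Nakayama's lemma, it is generated by the $\e_j$ and $s=\min(r,k)$ of the $y_j$. These vectors, their positions, and $x_1,\ldots,x_s$ can be specified in at most $(n|A||B|)^s$ ways. The rest of the system lies in the integral pair $(A\cap\Lambda^*,B\cap\Lambda)$. Hence
\begin{equation}\label{s2}
f(w_0)\le(nw_0)^rf^*(w_0).
\end{equation}

Finally, for $w>1$ put $\theta=\frac12\min(1,w-1)$ and $\varepsilon=\theta/(30(r+1))$. Then $(1-\varepsilon)w\ge1+\theta$, so Lemma \ref{fine} and (\ref{rec}) give
$$f^*(w)\le(1+nw)f^*((1-\varepsilon)w).$$
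Starting from $w_0$, we reach $w\le2$ in $O_\eta(r\log^2n)$ steps. After that, each step multiplies $w-1$ by at most $1-1/(60(r+1))$. So $O(r\log n)$ more steps give $w\le1+1/n$, where $f^*(w)\le w^n<3$. Each step costs a factor $2^{O_\eta(\log^2n)}$. Thus $f^*(w_0)\le2^{O_\eta(r\log^4n)}$. Together with (\ref{s1}) and (\ref{s2}), this proves the theorem.
\QED

\section{Binary scalar products modulo $p$.}

In this section all linear algebra is over $\F_p$. We first need (\ref{kw}) over this field. As in \cite{KW}, the proof splits $A$ into two parts and uses induction.

\begin{lm}\label{kwp}
For nonempty $A\subset I^b$, let $L(A)$ be the space of restrictions to $A$ of affine functions $\F_p^b\to\F_p$. Let $\Phi(A)$ be the set of its $\{0,1\}$-valued members, and let $u=\dim L(A)$. Then $|A||\Phi(A)|\le u2^u$.
\end{lm}

\proof We begin with a claim. {\it If $U$ is a $w$-dimensional space of functions on a finite set and $1\in U$, then a coset of $U$ other than $U$ contains at most $2^{w-1}$ functions with values in $\{0,1\}$.}

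Parametrize the coset by the values $z\in\F_p^w$ at $w$ suitable points. The member with $z=0$ takes a value $c\ne0$ at some point. The value of a general member at that point is $g(z)=c+\sum a_jz_j$, where $\sum a_j=1$ because $1\in U$. We show that $g(z)\in\{0,1\}$ for at most half of all $z\in I^w$.

If some $a_j\notin\{0,\pm1\}$, pair the points that differ only in $z_j$. If $2c\ne\pm1$, pair antipodal points, whose values have sum $2c+1\notin\{0,1,2\}$. In the remaining case $c\in\{50,51\}$, and the $s$ nonzero coefficients equal $\pm1$. If $s\le48$, then $g$ never equals $0$ or $1$. If $s\ge49$, then by unimodality of the binomial law each residue has probability at most $1/p+1/\sqrt s<1/4$. This proves the claim.

We use induction on $u$. If $u=1$, then $|A|=1$ and $|\Phi(A)|=2$. Let $u\ge2$. The induction hypothesis implies that, whenever $u'=\dim L(A')<u$ and $U\subset L(A')$ is a subspace containing $1$,
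\begin{equation}\label{sub}
|A'||\Phi(A')\cap U|\le2^{u'}\dim U .
\end{equation}
Indeed, we may assume that $U$ has a $\{0,1\}$-valued basis $1,f_1,\ldots,f_{w-1}$. The map $(f_1,\ldots,f_{w-1})$ has fibres of size at most $2^{u'-w}$ on $A'$, and the hypothesis applies to its image.

Split $A=A_0\cup A_1$ by the value of a nonconstant coordinate, and let $u_i=\dim L(A_i)<u$. Let $U_i$ consist of the restrictions to $A_i$ of the members of $L(A)$ that vanish on $A_{1-i}$. Then $1\in U_i$ and $\dim U_i=u-u_{1-i}$.

The extensions of $g\in\Phi(A_0)$ to members of $L(A)$, restricted to $A_1$, form a coset of $U_1$. This coset equals $U_1$ exactly when $g\in U_0$. By the claim,
$$|\Phi(A)|\le2^{u-u_0-1}\big(|\Phi(A_0)|+|\Phi(A_0)\cap U_0|\big).$$
Now (\ref{sub}) gives $|A_0||\Phi(A)|\le2^{u-1}(u_0+u-u_1)$. Adding the symmetric inequality for $A_1$ completes the proof.
\QED

For $B\subset\F_p^r$ let $\rho(B)$ be the fraction of $x\in I^r$ that are {\it binary on $B$}, that is, satisfy $x\cdot y\in\{0,1\}$ for all $y\in B$. Put $V_i=\langle\e_1,\ldots,\e_i\rangle$. For a subspace $U\subset V_i$ put
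$$\St_i(U)=\bigcup_{j\le i}\big(U+\langle\e_j\rangle\big),\qquad |\St_i(U)|\le i\,p^{\dim U+1}.$$

\begin{df}
A sequence $Y=(y_1,\ldots,y_\ell)$ in $\F_p^r$ is doubly independent if there are disjoint $\ell$-sets $J,J'$ of coordinates on each of which the $y_l$ are linearly independent. We fix one such choice for every $Y$, and let $U(Y)$ be the span of $Y$ and of all $\e_j$, $j\in J\cup J'$. Thus $\dim U(Y)\le3\ell$.
\end{df}

Part 1 of the next lemma is an estimate of Hal\'asz type \cite{Ha}. A structure similar to that in part 2 appears in the proof of \cite[Theorem 3.1]{HSW}.

\begin{lm}\label{dbl}
Let $Y$ be doubly independent of length $\ell\ge0$.
\begin{enumerate}
\item $\rho(Y)\le2^{-\ell/5}$.
\item Let $i\ge1$ and $Y\subset B\subset V_i$. If no element of $B$ extends $Y$ to a doubly independent sequence, then $B\subset\St_i(U(Y))$.
\end{enumerate}
\end{lm}

\proof 1. Regard $Y$ as an $r\times\ell$ matrix with invertible blocks $Y_J,Y_{J'}$. For independent uniform $x\in I^r$ and $z\in I^\ell$ we have $\rho(Y)=2^\ell\Pr(xY=z)$. Put $\psi(\xi)=\prod_l|\cos(\pi\xi_l/p)|$ for $\xi\in\F_p^\ell$. Fourier inversion and H\"older's inequality give
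$$\rho(Y)\le2^\ell\,\E\,\psi(\xi)\psi(Y_J\xi)\psi(Y_{J'}\xi)\le2^\ell\,\E\psi^3\le2^\ell(\E\psi^2\,\E\psi^4)^{1/2}.$$
Since $\E\psi^2=(1/2)^\ell$ and $\E\psi^4=(3/8)^\ell$, this equals $(3/4)^{\ell/2}\le2^{-\ell/5}$.

2. Note that $U(Y)\subset V_i$. Let $y\in B\setminus\St_i(U(Y))$. Subtract combinations of $Y$ from $y$ to obtain $y'$ vanishing on $J$ and $y''$ vanishing on $J'$. Each of them has at least two nonzero coordinates outside $J\cup J'$. So there are distinct $j,j'\notin J\cup J'$ with $y'_j\ne0$ and $y''_{j'}\ne0$. The sets $J\cup\{j\}$ and $J'\cup\{j'\}$ show that $y$ extends $Y$.
\QED

\begin{lm}\label{star}
Let $n\ge2$, $1\le i\le r\le n$, and let $U\subset V_i$ have dimension $u$. There is a collection $\mathcal B$ of at most $2^{O((u+\log n)^6)}$ sets with the following property. For any $n\times r$ $\{0,1\}$-matrix $X$, put $B=\{y\in\St_i(U)\mid Xy\in I^n\}$. Then some $B'\in\mathcal B$ satisfies
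$$B\cap U\subset B'\subset B,\qquad |XB|\,\rho(B')\le\Big(1+\frac1n\Big)(i+1).$$
\end{lm}

\proof Let $A\subset I^i$ be the set of points that are binary on $B$. It contains $0$ and the rows of $X$ truncated to $i$ coordinates. So $B$ gives at least $|XB|$ members of $\Phi(A)$ vanishing at $0$. Subtracting them from $1$ gives as many more. By Lemma \ref{kwp},
\begin{equation}\label{exact}
|XB|\,\rho(B)\le i+1 .
\end{equation}

Put $B_j=B\cap(U+\langle\e_j\rangle)$. Each element of $B_j\setminus U$ has a unique expression $v+a\e_j$ with $v\in U$, $a\ne0$. Let $\Omega_j$ be the set of functionals $\omega\in U^*$ such that $\omega(v)$ and $\omega(v)+a$ both lie in $\{0,1\}$ for all these elements. Each such condition allows at most one value of $\omega(v)$. So $\Omega_j$ is an affine subspace or is empty.

Let $\omega_x\in U^*$ be the functional $v\mapsto x\cdot v$. If $\omega_x\in\Omega_j$, then $x$ is binary on $B_j\setminus U$. If $\omega_x\notin\Omega_j$ and $x$ is binary on $B_j$, then $x_j$ is determined by $\omega_x$.

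Let $s=\lceil\log(np^{2u+1})\rceil$. Choose successively disjoint, possibly empty, sets $J_1,\ldots,J_s\subset\{1,\ldots,i\}$ with
$$|J_a|\le u+1,\qquad \bigcap_{j\in J_a}\Omega_j=\bigcap_{j\notin J_1\cup\cdots\cup J_{a-1}}\Omega_j .$$
This is possible because a strictly decreasing chain of affine subspaces of $U^*$, the empty set allowed, has at most $u+1$ steps. Let $J=\bigcup J_a$ and $B'=(B\cap U)\cup\bigcup_{j\in J}B_j$.

Suppose that $x$ is binary on $B'$ but not on $B$. Then $\omega_x\notin\Omega_j$ for some $j\notin J$, and hence for some $j$ in each $J_a$. So $\omega_x$ determines $s$ coordinates of $x$. It follows that $\rho(B')\le\rho(B)+p^u2^{-s}$. Together with (\ref{exact}) and $|XB|\le ip^{u+1}$, this gives the required inequality.

Each of the sets $B\cap U$ and $B_j$ is the zero set, in a space of dimension at most $u+1$, of a linear space of polynomials of degree at most $2$. So it can be specified in $p^{O((u+1)^4)}$ ways. Since $|J|\le s(u+1)$, there are at most $2^{O((u+\log n)^6)}$ possible sets $B'$.
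\QED

\section{An upper bound for the number of exceptional matrices.}

\begin{df}
A $\{0,1\}$-matrix of rank $r$ is exceptional if it has more than $r$ distinct nonzero rows and more than $r$ distinct nonzero columns.
\end{df}

Put $k=n-r$, and let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$. We write
$$S=S(n+1,r+1)=h_k(1,2,\ldots,r+1),\qquad \mathcal M=S\,2^{rn}.$$
The polynomial has $\binom nr$ monomials, so
\begin{equation}\label{stir}
(r+1)^k\le S\le\binom nr(r+1)^k .
\end{equation}

\begin{lm}\label{thin}
There is an absolute constant $0<\delta<1$ with the following property. For $n^{1/5}\le r\le n-2$, the number of exceptional $n\times n$ matrices of rank $r$ whose column space contains at most $2^{\delta r}$ points of $I^n$ is $O(2^{-r/10})\mathcal M$.
\end{lm}

\proof We assume that $n$ is large. Fix $0<\gamma<1/2$ with $H(\gamma)+\gamma\log p\le1/40$. Let $c_1$ be the constant of Theorem \ref{padic} when its parameters $\delta,\gamma,K$ are taken to be $1/8$, $\gamma/2$, $30/\gamma$. Put
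$$c=\min(c_1/2,10^{-5}),\qquad\delta=c/20,\qquad\ell_0=\lceil c\min(r,k)\rceil .$$
Then $\ell_0\le k/2$, $\ell_0\le2cr$ and $\delta rk\le\ell_0n/20$.

{\it Reduction to a basis.} Let $\Lambda$ be the $\Z_{(p)}$-module generated by the columns of the matrix. Going from left to right, select each column whose class in $\Lambda/p\Lambda$ is not in the span of the preceding classes. By Nakayama's lemma the selected columns form a basis $X$ of $\Lambda$. Put
$$F_i=\{\bar y\mid y\in F(X)\}\cap V_i,\qquad \lambda=\max_{0\le i\le r}\frac{|F_i|}{i+1}.$$
An unselected column preceded by exactly $i$ selected ones equals $Xy$ with $y\in F(X)$ and $\bar y\in F_i$. So the number of matrices with a given $X$ is at most
$$W(X)=h_k(|F_0|,\ldots,|F_r|)\le S\lambda^k .$$
For the matrices of the lemma, $r+1<|F(X)|\le2^{\delta r}$. We have to bound the sum of $W(X)$ over such $X$.

{\it Choice of a sequence.} Fix $i$ at which $\lambda$ is attained. Since $\lambda>1$, we have $i\ge1$. If $a\e_j\in F_i$, then $a\in\{0,1\}$, because the columns of $X$ are nonzero. So $F_i\not\subset\St_i(\{0\})$. By Lemma \ref{dbl}, a maximal doubly independent sequence in $F_i$ has length $\ell'\ge1$, and $\lambda\le p^{3\ell'+1}\le p^{4\ell'}$.

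Let $\ell^*\ge\ell'$ be the largest length of a doubly independent sequence in $F_r$. We attach to $X$ one such sequence $Y$, of length $\ell$, as follows.
\begin{itemize}
\item[(a)] If $\ell^*\ge\ell_0$, take any sequence of length $\ell=\ell_0$.
\item[(b)] If $\log^5n\le\ell^*<\ell_0$, take one of length $\ell=\ell^*$.
\item[(c)] Otherwise take the maximal sequence in $F_i$, so $\ell=\ell'<\log^5n$.
\end{itemize}
In case (a), $\lambda^k\le2^{\delta rk}\le2^{\ell n/20}$. In all cases $1\le\ell\le\ell_0$ and $\lambda^k\le p^{4\ell n}$.

Put $d=\lceil\gamma\ell\rceil$. Call $Y$ {\it heavy} if its span contains a $d$-dimensional subspace whose nonzero vectors all have weight greater than $\gamma r$.

{\it Heavy sequences.} Lift $Y$ to $y_1,\ldots,y_\ell\in F(X)$, and append the columns $Xy_l$ to $X$. We get an $n\times b$ $\{0,1\}$-matrix of rank $r$, where $b=r+\ell\le\min(n,2r)$. Its kernel contains $(\sum a_ly_l,-a)$ for all $a\in\Z^\ell$. After clearing denominators, which are prime to $p$, we see that it has property 2 of Theorem \ref{padic}.

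If its row space contains more than $2^{b/8}$ points of $I^b$, that theorem leaves at most $2^{nb-30\ell n}$ possibilities. Their contribution to the sum is at most
$$2^{-29\ell n}p^{4\ell n}\mathcal M\le2^{-\ell n}\mathcal M .$$
Otherwise, choosing $r$ independent rows first, we get at most
$$\binom nk2^{rb}\,2^{rk/4}\le n^k2^{rn-rk/4}$$
possibilities. Since $\lambda\le2^{\delta r}$, their contribution, summed over $\ell$, is at most $2^{-rk/10}\mathcal M$.

{\it Other sequences.} Suppose that $Y$ is not heavy. Then the vectors of weight at most $\gamma r$ in its span generate a subspace of codimension at most $d-1<\gamma\ell$. Choosing a basis of the span, and then $Y$, we see that the number of such $Y$ of length $\ell$ is at most
\begin{equation}\label{light}
\big(2^{H(\gamma)r}p^{\gamma r}\big)^{\ell}\,p^{\gamma\ell r}\,p^{\ell^2}\le2^{\ell r/20}\,p^{\ell^2}\le2^{\ell r/19}.
\end{equation}
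We fix $Y$, put $U=U(Y)$, and estimate the contribution of all $X$ to which $Y$ is attached.

In case (a), all rows of $X$ are binary on $Y$. By the proof of Lemma \ref{dbl}, $\rho(Y)\le(3/4)^{\ell/2}\le2^{-0.207\ell}$. So the contribution is at most $2^{-0.157\ell n}\mathcal M$.

In case (b) we use $W(X)\le n^r|F(X)|^k$. Choose $r$ rows of $X$ forming a nonsingular matrix $P$. Their positions can be chosen in at most $n^r$ ways. They are binary on $Y$, so $P$ can be chosen in at most $2^{r^2-\ell r/5}$ ways. By Lemma \ref{dbl},
$$F(X)\subset B:=\{y\in F(P)\mid\bar y\in\St_r(U)\},\qquad |B|\le rp^{3\ell+1}\le2^{21\ell}.$$
The other $k$ rows of $X$, together with $k$ elements of $F(X)$, form a system counted by $N_k(I^r,B)$. By Theorem \ref{count} with $\eta=1$ and by (\ref{stir}), the contribution is at most
$$2^{-\ell r/5+441\ell^2+O(r\log^4n)}\mathcal M\le2^{-0.19\ell r}\mathcal M,$$
because $\log^5n\le\ell\le2\cdot10^{-5}r$.

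In case (c), fix also $i$ and apply Lemma \ref{star}. By Lemma \ref{dbl}, the set $B$ of that lemma contains $F_i$, so $|F_i|\le|XB|$. A given $B'\in\mathcal B$ serves at most $2^{rn}\rho(B')^n$ matrices $X$. For each of them $\lambda\le(1+1/n)/\rho(B')$. Moreover $Y\subset B\cap U\subset B'$, so $\rho(B')\le2^{-\ell/5}$. Thus $B'$ contributes at most
$$3\rho(B')^{n-k}\mathcal M\le3\cdot2^{-\ell r/5}\mathcal M .$$
There are $2^{O(\log^{30}n)}=2^{o(r)}$ choices of $i$ and $B'$. So the contribution is again at most $2^{-0.19\ell r}\mathcal M$.

Multiplying by (\ref{light}), we get at most $2^{-\ell r/10}\mathcal M$ in each case. It remains to sum over $\ell\ge1$.
\QED

\begin{lm}\label{thick}
Fix $0<\delta<1$. For $n^{1/5}\le r\le n-2$, the number of $n\times n$ $\{0,1\}$-matrices of rank $r$ whose row space and column space each contain more than $2^{\delta r}$ points of $I^n$ is $O(2^{-r/10})\mathcal M$.
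\end{lm}

\proof Take $c$ from Lemma \ref{two} for $\delta/2$. Put $t=\min(k,\lfloor cr\rfloor)$ and $n'=r+t\le2r$. Given the matrix $M$, choose basis columns $X$ as in the previous proof, and a nonsingular $r\times r$ submatrix $P$ of $X$. Extend $P$ to an $n'\times n'$ submatrix $M'$ of $M$.

The row and column spaces of $M$ project injectively onto those of $M'$. So by Lemma \ref{two} there are at most $2^{rn'-tn'/3}$ possibilities for $M'$. If $t=k$, then $M=M'$ and we are done.

Let $t=\lfloor cr\rfloor$. The positions of $P$ and $M'$ can be chosen in at most $n^{4r}$ ways. Each entry of $M$ equals $x\cdot y$, where $x$ is the corresponding row of $X$ and $y\in F(P)$ is the coefficient vector of the column. So there are at most $N_{k-t}(I^r,F(P))$ ways to complete $M'$ to $M$. Apply Theorem \ref{count} with $D=r$ and $\eta=c/10$. For large $n$ the total is at most
$$2^{rn}(r+1)^k\,2^{-tr/3+cr^2/10+O(r\log^4n)}\le2^{-cr^2/5}\mathcal M .$$
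\QED

\begin{thm}\label{exc}
Uniformly in $2\le r\le n-2$, the number of exceptional $n\times n$ matrices of rank $r$ is $O\big(2^{-n^{1/5}/10}\big)\mathcal M$.
\end{thm}

\proof For $r\ge n^{1/5}$, apply Lemma \ref{thin} to the matrix and to its transpose, and then apply Lemma \ref{thick}.

Let $r<n^{1/5}$. We count maximal configurations through their quadratic equations, as in \cite{FMP}. Choosing $r$ basis columns, write the matrix as $(x_i\cdot y_j)$ with $x_i\in I^r$ and $y_j\in\R^r$. Put
\begin{align*}
B&=\{y\in\R^r\mid x_i\cdot y\in\{0,1\}\mbox{ for all }i\},\\
A&=\{x\in\R^r\mid x\cdot y\in\{0,1\}\mbox{ for all }y\in B\}.
\end{align*}
The polynomials $(x_i\cdot y)^2-x_i\cdot y$ span a space of dimension at most $2r^2$. So $(A,B)$ is determined by $2r^2$ of the $x_i$, and there are at most $2^{2r^3}$ possibilities for it.

Both sets span $\R^r$ and contain $0$. For an exceptional matrix both have at least $r+2$ elements. By (\ref{kt}) this is impossible for $r=2$, and for $r\ge3$ it gives
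$$|A||B|\le\Big(1-\frac1{4(r+1)}\Big)(r+1)2^r .$$
Each $(A,B)$ yields at most $(|A||B|)^n$ matrices. By (\ref{stir}), the total is at most
$$2^{2r^3}(r+1)^re^{-n/(4r+4)}\mathcal M=O(e^{-\sqrt n})\mathcal M .$$
\QED

\section{Asymptotics of the number of $\{\pm1\}$-matrices of a given rank.}

Take an $(m+1)\times(n+1)$ $\{\pm1\}$-matrix. Change signs of rows and columns so that the first row and column consist of ones. Delete this row and column, and replace $1$ by $0$ and $-1$ by $1$. This takes a uniform $\{\pm1\}$-matrix to a uniform $m\times n$ $\{0,1\}$-matrix and lowers the rank by one. The original matrix is repetitive exactly when the new one is not exceptional.

Let $m\ge n$ and $2\le r\le n-2$. An $m\times n$ $\{0,1\}$-matrix of rank $r$ with exactly $r$ distinct nonzero columns is given by $r$ independent columns and a partition of $\{0,1,\ldots,n\}$ into $r+1$ blocks. Here the block of $0$ marks the zero columns. By (\ref{kks}) there are $(1-O(e^{-cn}))S(n+1,r+1)2^{rm}$ such matrices. The same argument applies to rows.

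At most $S(m+1,r+1)\,S\,2^{r^2}$ matrices are of both kinds. This is $S2^{-rk}$ times $S(m+1,r+1)2^{rn}$. By (\ref{stir}), the factor $S2^{-rk}$ is at most $(n^22^{-r})^k$ and also at most $n^r(3/4)^k$. Use the first bound for $r\ge n^{1/5}$ and the second otherwise. We find that the number of non-exceptional $m\times n$ matrices of rank $r$ is
\begin{equation}\label{nonexc}
\left(1+O\big(2^{-n^{1/5}/10}\big)\right)\big(S(n+1,r+1)2^{rm}+S(m+1,r+1)2^{rn}\big).
\end{equation}

\begin{thm}\label{main}
Uniformly in $3\le r\le n-2$,
$$\Pr(\rank M_n=r)=\left(2+O\big(e^{-n^{1/6}}\big)\right)S(n,r)\,2^{-(n-r)(n-1)},$$
and all but a fraction $O(e^{-n^{1/6}})$ of the matrices of rank $r$ are repetitive.
\end{thm}

\proof Apply Theorem \ref{exc} and (\ref{nonexc}) to square $\{0,1\}$-matrices of order $n-1$ and rank $r-1$, and divide by $2^{(n-1)^2}$.
\QED

Counting $\{0,1\}$-matrices of ranks $0$ and $1$ gives the two lowest cases exactly:
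\begin{equation}\label{low}
\Pr(\rank M_n=1)=2^{-(n-1)^2},\qquad \Pr(\rank M_n=2)=\frac{(2^{n-1}-1)^2}{2^{(n-1)^2}}.
\end{equation}
Here the factor $2$ of Theorem \ref{main} is absent, so the restriction $r\ge3$ is necessary.

\begin{cor}\label{cor}
Uniformly in $3\le r\le n-1$,
$$\Pr(\rank M_n\le r)\thicksim\Pr(\rank M_n=r)\thicksim2S(n,r)\,2^{-(n-r)(n-1)},\quad n\to\infty .$$
For fixed $k\ge1$ and $r=n-k$, this is asymptotic to $2n^{2k}2^{-kn}/k!$. Moreover, (\ref{vu}) holds uniformly in $1\le k\le n-1$.
\end{cor}

\proof Every partition into $r-1$ blocks arises by merging two blocks of a partition into $r$ blocks. Hence $S(n,r-1)\le n^2S(n,r)$, and lowering $r$ by one multiplies the main term by at most $n^22^{1-n}$. By Theorem \ref{main} and (\ref{low}), ranks below $r$ are therefore negligible. This proves the first assertion for $r\le n-2$, and for $r=n-1$ it follows from (\ref{sing}).

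The other assertions follow from (\ref{low}), from $S(n,n-k)\thicksim n^{2k}/(2^kk!)$ for fixed $k$, and from $1\le S(n,n-k)\le n^{2k}$.
\QED

\begin{thm}\label{rect}
Uniformly in $m\ge n$ and $3\le r\le n-2$,
$$\Pr(\rank M_{m,n}=r)=\left(1+O\big(e^{-n^{1/6}}\big)\right)
\left(\frac{S(n,r)}{2^{(n-r)(m-1)}}+\frac{S(m,r)}{2^{(m-r)(n-1)}}\right).$$
\end{thm}

\proof We pass to $\{0,1\}$-matrices and use the notation of Section 5, with $2\le r\le n-2$. Let $\mathcal E_m$ be the number of exceptional $m\times n$ matrices of rank $r$. By Theorem \ref{exc} and (\ref{nonexc}), it is enough to show that
\begin{equation}\label{last}
\mathcal E_m\le4(n^2+1)\,2^{r(m-n)}\mathcal E_n .
\end{equation}

Let $X$ be the $r\times n$ matrix formed by the rows that are not in the real span of the preceding rows. Let $a_i$ be the number of points of $I^n$ in the span of the first $i$ rows of $X$, and put $a=(a_0,\ldots,a_r)$. Exactly $h_{m-r}(a)$ matrices of size $m\times n$ have a given $X$. Since $a_i\le2^i$ and $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
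$$h_{m-r}(a)\le h_k(a)\,h_{m-n}(a)\le4\cdot2^{r(m-n)}h_k(a).$$

If $X$ comes from an exceptional matrix, then it has more than $r$ distinct nonzero columns, and $a_r\ge r+2$. Exactly $h_k(a)-S$ of the $n\times n$ matrices with this $X$ are exceptional. Since $a_i\ge i+1$ for all $i$,
$$h_k(a)\ge S+h_{k-1}(1,\ldots,r+1)\ge(1+n^{-2})S .$$
Hence $h_k(a)\le(n^2+1)(h_k(a)-S)$. Summing over $X$ gives (\ref{last}).
\QED

\end{document}
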